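\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Pp}{P_\pi^\perp}
\newcommand{\up}{\Sigma^\uparrow_\pi}
\newcommand{\down}{\Sigma^\downarrow_\pi}
\newcommand{\ccdown}{\Theta^\downarrow_\pi}

\begin{document}
\title[Approximate isogenic blocks]{Approximate isogenic blocks and the
simultaneous kernel of Hadamard powers}
\author{Claude}
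\date{Autonomous unpublished manuscript}


\begin{abstract}
The description of the simultaneous kernel of Hadamard powers by
isogenic blocks is shown to have an approximate form, in which the
number of blocks is independent of the dimension. Let $A$ be a real
symmetric $N \times N$ matrix with entries in $[-1,1]$ whose principal
minors of order at most $r$ are non-negative, and let
$0 < \eps \leq 1/2$. One partition with
$\exp O( \eps^{-1} + (r\eps)^{-2} )$ blocks ensures that
$\| A^{\circ k} u \| \leq \eps N \| u \|$ for every integer $k \geq 0$
and every vector $u$ that sums to zero on each block. The exponent is
optimal up to an absolute constant, for all $r$ and $\eps$. For block
approximation in the Frobenius norm, a dimension-free bound exists if
$r \geq C/\eps$ and does not if $r \leq 1/(2\eps)$. When $r \geq 3$, the
upper bounds extend to complex matrices after conjugation by a diagonal
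unitary, and no proper subgroup of the circle supplies enough phases.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Prelude}

Every square matrix is constant on the blocks of some coarsest partition
$\pi$ of its index set. Belton, Guillot, Khare and Putinar call these
blocks \emph{isogenic}. They showed in \cite{BGKP22} that collapsing each
of them to one entry respects the entrywise calculus and, after a
reweighting, the non-zero spectrum. The partition has a second
description, which comes from their work on positivity preservers
\cite{BGKP16,BGKP19}. A Hermitian matrix is \emph{$r$-PMP} if its
principal minors of order at most $r$ are non-negative. If $A$ is
$3$-PMP, then the vectors annihilated by all the Hadamard powers
$A^{\circ k}$ are exactly those that sum to zero on each block of $\pi$.

For a typical correlation matrix the blocks are singletons, and there is
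nothing to compress. This suggests the following question.

\begin{quote}
\emph{How many blocks are needed if the vectors that sum to zero on each
block are to be almost annihilated by all the Hadamard powers, and how
does the answer depend on $r$?}
\end{quote}

A small example shows that it is not enough to approximate $A$ itself.
Take $0 < a < 1$ and
\[
A = \begin{pmatrix}
1 & 1 & a & a \\ 1 & 1 & a & a \\ a & a & 1 & 1 \\ a & a & 1 & 1
\end{pmatrix}, \qquad
u = \begin{pmatrix} \phantom{-}1 \\ \phantom{-}1 \\ -1 \\ -1 \end{pmatrix},
\qquad \text{so that} \qquad
A^{\circ k} u = 2 ( 1 - a^k ) u.
\]
When $a$ is close to $1$, the matrix is almost constant and $u$ is almost
a null vector. Yet the two halves of the index set reappear once $k$
reaches $1/(1-a)$. Different powers detect different scales, and a large
matrix may have arbitrarily many scales.

Nevertheless, boundedly many blocks suffice. Consider real $r$-PMP
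matrices of any size $N$, with entries in $[-1,1]$, and let
$0 < \eps \leq 1/2$. Let $m(r,\eps)$ be the least number of blocks with
which one can always arrange that
$\| A^{\circ k} u \| \leq \eps N \| u \|$ for all $k$ and all $u$ summing
to zero on each block. Our main result is that
\begin{equation}\label{Emain}
\log m( r, \eps ) \asymp \frac{1}{\eps} + \frac{1}{r^2 \eps^2},
\end{equation}
with absolute implied constants. The lower bound uses only $k = 1$, so
the exponent for the whole sequence of powers has the same order as that
for one matrix. Furthermore, while the exact theorem has its threshold at
$r = 3$, the approximate one has its threshold at
$r \asymp \eps^{-1/2}$. Minors of that order already give the same rate
as positive semidefiniteness. This is not a perturbation effect, since
such a matrix may lie at distance of order $\sqrt{\eps}\, N$ from the
positive semidefinite cone.

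The closest earlier results are weak regularity lemmas. Frieze and Kannan
\cite{FK} approximate a matrix with bounded entries in the cut norm using
$\exp O( \eps^{-2} )$ blocks, which is optimal by work of Conlon and Fox
\cite{CF}. Boedihardjo, Strohmer and Vershynin \cite[Theorem~5.3]{BSV2}
showed that, for a real positive semidefinite matrix with diagonal at most
$1$, the same number of blocks gives error $\eps N$ in the Frobenius
norm. That result grew out of the study of covariance loss by those
authors \cite{BSV1} and by Jain, Sah and Sawhney \cite{JSS}. These
theorems concern one matrix, at one end or the other of the PMP
hierarchy. For a general finite family of matrices, the costs in the
exponent are added; see, for example, \cite[Theorem~3.5]{BEHR}. The
contributions of the present paper are the uniformity in $k$ and the
dependence on $r$. In particular, we show that the Frobenius-norm theorem
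of \cite{BSV2} holds, up to constants, for all Hadamard powers at once,
and that it needs only the minors of order $O( 1/\eps )$.

\subsection{Summary of contents}

Section~\ref{Skernels} contains the statements of the three main
theorems. In Section~\ref{Sstable}, we show that every column of an
$r$-PMP matrix with entries in $[-1,1]$ is within $O( 1/r )$, in root
mean square, of a step function for one partition with $\exp O( r^2 )$
blocks. This is the source of the factor $r^2$ in (\ref{Emain}).
Section~\ref{Sscales} passes from one matrix to all its powers, using the
metric that the $3$-PMP condition places on the index set.

When $r \leq 2$ there is no such metric, and Section~\ref{Sthreshold}
gives a different argument, which applies to all functions of bounded
variation. The lower bounds are in Section~\ref{Ssharp}, where the proofs
are completed. Section~\ref{Srams} treats spectral permanence and the
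limits of the results.

\subsection{List of symbols}

\begin{itemize}
\item $c$ and $C$ are positive absolute constants, which may change from
line to line. Logarithms are natural unless a base is shown.

\item $\| \cdot \|$ is the Euclidean or operator norm, and
$\| \cdot \|_F$ is the Frobenius norm. The standard basis vectors are
denoted by $e_p$.

\item $A^{\circ k}$ is the entrywise power of $A$ for an integer
$k \geq 0$, with $0^0 := 1$.

\item $\cM_r$ is the set of real $r$-PMP matrices, of all sizes, with
entries in $[-1,1]$. Here $r \in \{ 1, 2, \ldots, \infty \}$, and
$r = \infty$ means positive semidefinite.

\item $| \pi |$ is the number of blocks of the partition $\pi$, and
$J_\pi$ is the direct sum of the all-ones matrices on these blocks.

\item $P_\pi$ is the orthogonal projection onto the vectors that are
constant on each block, and $\Pp := \Id - P_\pi$ is the projection onto
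$\ker J_\pi$.

\item $\down$, $\up$ and $\ccdown$ are the compression, inflation and
weighted compression of \cite{BGKP22}. Thus
$\up \down( K ) = P_\pi K P_\pi$ and $\ccdown( K ) = U_\pi^* K U_\pi$,
where the columns of $U_\pi$ are the normalized indicator vectors of the
blocks.

\item $\overline{y}_S$ is the average of the vectors $y_p$ over
$p \in S$, and $\sigma_S := | S |^{-1} \sum_{p \in S} e_p$.
\end{itemize}

\section{Approximate simultaneous kernels}\label{Skernels}

We first recall the exact result. Note that a Hermitian matrix is $r$-PMP
if and only if its principal submatrices of order at most $r$ are
positive semidefinite.

\begin{theorem}[{\cite[Theorem~5.1]{BGKP19}; see also
\cite[Section~3]{BGKP22}}]
If $A$ is $3$-PMP and $\pi$ is its isogenic partition, then
$\bigcap_{k \geq 0} \ker A^{\circ k} = \ker J_\pi$.
\end{theorem}

An $N \times N$ matrix with entries in the closed unit disc has norm at
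most $N$, which fixes the scale in the next definition.

\begin{definition}
A partition $\pi$ of $\{ 1, \ldots, N \}$ is \emph{$\eps$-isogenic} for
the Hermitian matrix $A \in \C^{N \times N}$ if
\[
\| A^{\circ k} u \| \leq \eps N \| u \| \qquad
\text{for all } k \geq 0 \text{ and all } u \in \ker J_\pi;
\]
equivalently, $\| \Pp A^{\circ k} \| \leq \eps N$ for all $k \geq 0$. Let
$m( r, \eps )$ be the least $m$ such that every matrix in $\cM_r$ has an
$\eps$-isogenic partition with at most $m$ blocks.
\end{definition}

\begin{theorem}\label{Tmain}
For all $r \in \{ 1, 2, \ldots, \infty \}$ and $\eps \in ( 0, 1/2 ]$,
\[
c \Bigl( \frac{1}{\eps} + \frac{1}{r^2 \eps^2} \Bigr) \leq
\log m( r, \eps ) \leq
C \Bigl( \frac{1}{\eps} + \frac{1}{r^2 \eps^2} \Bigr).
\]
The lower bound holds even if only the power $k = 1$ is considered.
\end{theorem}

In the Frobenius norm, too little positivity rules out any dimension-free
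bound.

\begin{theorem}\label{Tfrob}
Let $\eps \in ( 0, 1/2 ]$.
\begin{enumerate}
\item If $r \geq C / \eps$, then every $N \times N$ matrix $A \in \cM_r$
has a partition $\pi$ with $\log | \pi | \leq C \eps^{-2}$ such that
\begin{equation}\label{Efrob}
\| A^{\circ k} - \up \down( A^{\circ k} ) \|_F \leq \eps N
\qquad \text{for all } k \geq 0.
\end{equation}

\item If $r \leq 1 / ( 2 \eps )$, then $\cM_r$ contains matrices of
arbitrarily large size $N$ for which the inequality in (\ref{Efrob}) with
$k = 1$ forces $| \pi | \geq N^{1/6}$.
\end{enumerate}
\end{theorem}

The order $\eps^{-2}$ in (1) is optimal already for one positive
semidefinite matrix \cite[Section~6]{BSV2}.

For a subgroup $G$ of the unit circle $S^1$, the $G$-block stratification
of \cite{BGKP22} asks that each block lie in one $G$-orbit. For complex
matrices, this freedom is needed in full.

\begin{theorem}\label{Tcomplex}
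Let $\eps \in ( 0, 1/2 ]$.
\begin{enumerate}
\item Let $A$ be a complex $r$-PMP matrix with entries in the closed unit
disc, where $r \geq 3$. The upper bound in Theorem~\ref{Tmain} holds for
$D A D^*$, for a suitable diagonal unitary matrix $D$. The same is true
of Theorem~\ref{Tfrob}(1).

\item Let $G$ be a proper subgroup of $S^1$. For every $N$, there is an
$N \times N$ rank-one correlation matrix $A$ such that, whenever $D$ is
diagonal with entries in $G$, every $\eps$-isogenic partition for
$D A D^*$ has at least $( 1 - \eps^2 ) N$ blocks.
\end{enumerate}
\end{theorem}

We record some elementary facts for later use. If $K$ is Hermitian, then
the identity $K - P_\pi K P_\pi = \Pp K + P_\pi K \Pp$ gives
\begin{equation}\label{Eonesided}
\| \Pp K \| \leq \| K - \up \down( K ) \| \leq 2 \| \Pp K \|,
\end{equation}
and likewise for the Frobenius norm. It is therefore enough to partition
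rows. If $Y$ has rows $y_p$ in a Hilbert space, then $\Pp Y$ has rows
$y_p - \overline{y}_S$, where $S$ is the block containing $p$. Neither
norm of $\Pp Y$ increases when $\pi$ is refined, and
\begin{equation}\label{Epairs}
\| \Pp Y \|_F^2 = \sum_{S \in \pi} \frac{1}{2 | S |}
\sum_{p, p' \in S} \| y_p - y_{p'} \|^2.
\end{equation}
Finally, the unit sphere of $\R^d$ has a $1/2$-net with at most $5^d$
points \cite[Section~4.2]{Vershynin}.

\section{PMP matrices and stable blocks}\label{Sstable}

The following proposition is the only step that uses minors of order
greater than~$3$.

\begin{proposition}\label{Pcolumns}
Let $t$ be a positive integer and let $B$ be a real symmetric matrix with
entries in $[-1,1]$. If $t \geq 2$, assume that $B$ is $3t$-PMP. Every
non-empty set $T$ of indices has a partition $\pi$ with
$\log | \pi | \leq C t^2$ such that
\[
\| \Pp b_q \|^2 \leq 50 \, | T | / t^2
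\qquad \text{for every index } q \text{ of } B,
\]
where $b_q := ( b_{p q} )_{p \in T}$.
\end{proposition}

We begin the proof with a decomposition that needs no positivity. Write
$Q( x ) := x^T B x$.

\begin{definition}
Let $L \geq 1$. A non-empty set $S$ of indices is \emph{$L$-stable} for
$B$ if
\[
Q( \sigma_{S'} - \sigma_S ) \leq \frac{1}{L} \log \frac{e | S |}{| S' |}
\qquad \text{for every non-empty } S' \subset S.
\]
\end{definition}

\begin{lemma}\label{Lstable}
Let $B$ be real symmetric with entries in $[-1,1]$, and let $L \geq 1$.
Every set $T$ of indices has a partition into at most $e^{3 L}$ blocks,
all of which are $L$-stable except perhaps one, which has size at most
$| T | / L$.
\end{lemma}

\begin{proof}
Choose a non-empty $S \subset T$ that maximizes
$Q( \sigma_S ) + L^{-1} \log | S |$. As $| Q | \leq 1$ on probability
vectors, comparison with $T$ gives $| S | \geq e^{-2 L} | T |$.

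Let $S' \subset S$ have density $\delta := | S' | / | S | \in ( 0, 1 )$,
and put $S'' := S \setminus S'$. Since
$\sigma_S = \delta \sigma_{S'} + ( 1 - \delta ) \sigma_{S''}$, comparison
with $S'$ and $S''$ gives
\begin{align*}
\frac{\delta}{1 - \delta} \, Q( \sigma_{S'} - \sigma_S ) & =
\delta Q( \sigma_{S'} ) + ( 1 - \delta ) Q( \sigma_{S''} ) - Q( \sigma_S ) \\
& \leq \frac{1}{L} \Bigl( \delta \log \frac{1}{\delta} +
( 1 - \delta ) \log \frac{1}{1 - \delta} \Bigr)
\leq \frac{\delta}{L} \log \frac{e}{\delta}.
\end{align*}
Hence $S$ is $L$-stable. Remove $S$ and repeat, until at most $| T | / L$
indices remain. This takes at most $\lceil e^{2 L} \log L \rceil$ steps,
and $e^{2 L} \log L + 2 \leq e^{3 L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pcolumns}]
If $t = 1$, then one block suffices. Otherwise, apply Lemma~\ref{Lstable}
with $L = t^2$. The exceptional block contributes at most $| T | / t^2$
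to $\| \Pp b_q \|^2$. It is enough to divide each stable block $S$ into
at most $( 2 t^2 + 1 )^t$ pieces so that every column is within $7 / t$
of a step function in $L^2( S )$, where $S$ carries the uniform
probability measure.

\emph{Step 1: selecting $t$ columns.}
Let $f_q \in L^2( S )$ be the restriction of $b_q$ to $S$, less its mean.
Suppose first that these functions span a space of dimension at least
$t$, and choose $q_1$, \ldots, $q_t$ to maximize the Gram determinant $V$
of $f_{q_1}$, \ldots, $f_{q_t}$. Given any $q$, write
\[
f_q = \sum_{j = 1}^t \alpha_j f_{q_j} + g,
\]
where $g$ is orthogonal to each $f_{q_j}$. Let $d_j > 0$ be the distance
from $f_{q_j}$ to the span of the other selected functions. Exchanging
$q_j$ for $q$ cannot increase the determinant, so
$\alpha_j^2 d_j^2 + \| g \|_{L^2( S )}^2 \leq d_j^2$. As
$\prod_j d_j^2 \leq V$ by the Gram--Schmidt process, we obtain
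\begin{equation}\label{Evolume}
| \alpha_j | \leq 1 \quad \text{for all } j \qquad \text{and} \qquad
\| g \|_{L^2( S )}^2 \leq V^{1/t}.
\end{equation}
If the span has dimension less than $t$, we select a basis of maximal
Gram determinant instead. Then $| \alpha_j | \leq 1$ and $g = 0$, and we
may pass directly to Step~4.

\emph{Step 2: using the minors.}
The matrix $\Gamma := ( b_{q_i q_j} )_{i, j = 1}^t$ is positive
semidefinite. If $\Gamma \xi = 0$, then $\sum_j \xi_j b_{p q_j} = 0$ for
every $p$, because $B$ is $( t + 1 )$-PMP; since $V > 0$, this forces
$\xi = 0$. Thus $0 < \det \Gamma \leq 1$, by Hadamard's inequality, and we
may define
\[
z_p := \Gamma^{-1/2} ( b_{p q_1}, \ldots, b_{p q_t} )^T \in \R^t
\qquad ( p \in S ).
\]
Now $V$ is the product of $\det \Gamma$ and the determinant of the
covariance matrix of the vectors $z_p$. The arithmetic-geometric mean
inequality gives
\begin{equation}\label{Eamgm}
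V^{1/t} \leq \frac{1}{t} \cdot \frac{1}{| S |}
\sum_{p \in S} \| z_p - \overline{z}_S \|^2.
\end{equation}

Suppose $\mu \in \R^S$ has at most $2 t$ non-zero coordinates. Since $B$
is $3t$-PMP, we have $Q( \mu + \sum_j \xi_j e_{q_j} ) \geq 0$ for all
$\xi \in \R^t$. Minimizing over $\xi$ shows that
\[
\Bigl\| \sum_{p \in S} \mu_p z_p \Bigr\|^2 \leq Q( \mu ).
\]
Given a non-empty $S' \subset S$, apply this to
$\mu = t^{-1} \sum_{i = 1}^t ( e_{p'_i} - e_{p_i} )$, where the $p'_i$
are uniform in $S'$, the $p_i$ are uniform in $S$, and all are
independent. By Jensen's inequality and stability,
\begin{align}
\| \overline{z}_{S'} - \overline{z}_S \|^2 \leq \E \, Q( \mu ) & =
\Bigl( 1 - \frac{1}{t} \Bigr) Q( \sigma_{S'} - \sigma_S ) +
\frac{1}{t} \, \E \, Q( e_{p'_1} - e_{p_1} ) \nonumber \\
& \leq \frac{1}{t^2} \log \frac{e | S |}{| S' |} + \frac{4}{t}.
\label{Eshift}
\end{align}

\emph{Step 3: bounding the determinant.}
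For $\lambda > 0$, let $\delta( \lambda )$ be the proportion of $p \in S$
such that $\| z_p - \overline{z}_S \|^2 > \lambda$, and suppose it is
positive. For each such $p$, some $\xi$ in a fixed $1/2$-net of the unit
sphere satisfies
$\langle z_p - \overline{z}_S, \xi \rangle \geq \sqrt{\lambda} / 2$. One
$\xi$ serves for a set $S'$ of density at least
$5^{-t} \delta( \lambda )$, so (\ref{Eshift}) gives
\[
\frac{\lambda}{4} \leq
\frac{1 + t \log 5 - \log \delta( \lambda )}{t^2} + \frac{4}{t}
\leq \frac{7}{t} - \frac{\log \delta( \lambda )}{t^2}.
\]
Hence $\delta( \lambda ) \leq \exp( -t^2 ( \lambda - 28 / t ) / 4 )$ for
all $\lambda > 0$, and
\[
\frac{1}{| S |} \sum_{p \in S} \| z_p - \overline{z}_S \|^2 =
\int_0^\infty \delta( \lambda ) \, \mathrm{d}\lambda
\leq \frac{28}{t} + \frac{4}{t^2} \leq \frac{32}{t}.
\]
By (\ref{Evolume}) and (\ref{Eamgm}), it follows that
$\| g \|_{L^2( S )}^2 \leq 32 / t^2$.

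\emph{Step 4: dividing the block.}
Divide $S$ into at most $( 2 t^2 + 1 )^t$ pieces, on each of which every
selected column varies by at most $t^{-2}$. Then
$\sum_j \alpha_j f_{q_j}$ varies by at most $1 / t$ on each piece, so
$b_q$ is within $( 1 + \sqrt{32} ) / t \leq 7 / t$ of a step function in
$L^2( S )$.
\end{proof}

\begin{remark}
For a Gram matrix, Lemma~\ref{Lstable} is an elementary relative of the
decompositions of a measure into concentrated pieces due to Austin
\cite{Austin} and Eldan \cite{Eldan}. Step~1 is the maximal-volume
principle of \cite{GT}. Passing to exponentially small subsets in order
to save a square root is an idea familiar from work of Lovett
\cite{Lovett} and of Barak, Kothari and Steurer \cite{BKS}. Here it lets
$t$ columns give mean-square error of order $1 / t^2$, in place of the
$1 / t$ that one expects from conditioning on $t$ variables, as in
\cite[Section~2]{JSS}.
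\end{remark}

Stable blocks also turn a bound in the Frobenius norm into a smaller one
in the operator norm.

\begin{lemma}\label{Lhilbert}
Let $Y$ have rows $y_p$, indexed by $T$, in a complex Hilbert space.
Suppose that $\sum_p \| y_p \|^2 \leq h | T |$ and
$\max_p \| y_p \|^2 \leq M h$, where $h > 0$ and $M \geq 1$. For every
$L \geq 1$, there is a partition $\pi$ of $T$ such that
\[
| \pi | \leq ( 2 + \log_2 M ) e^{3 L} \qquad \text{and} \qquad
\| \Pp Y \|^2 \leq 36 \, h | T | / L.
\]
\end{lemma}

\begin{proof}
Put $h_i := 2^i h$, and place $p$ in $T_i$ if $i \geq 0$ is least such
that $\| y_p \|^2 \leq h_i$. There are at most $2 + \log_2 M$ classes,
and $\sum_i h_i | T_i | \leq 3 h | T |$. Apply Lemma~\ref{Lstable} to the
matrix $( \operatorname{Re} \langle y_p, y_{p'} \rangle / h_i )$ on each
$T_i$.

Let $S \subset T_i$ be stable and let $\xi$ be a unit vector. If the set
of $p \in S$ with
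$\operatorname{Re} \langle y_p - \overline{y}_S, \xi \rangle >
\sqrt{\lambda}$ has density $\delta > 0$, then stability gives
$\lambda \leq h_i L^{-1} \log( e / \delta )$, that is,
$\delta \leq e^{1 - L \lambda / h_i}$. Integrating over $\lambda$, and
repeating with $-\xi$ and $\pm \mathrm{i} \xi$, we see that
\[
\sum_{p \in S} | \langle y_p - \overline{y}_S, \xi \rangle |^2
\leq 4 e h_i | S | / L.
\]
The corresponding sum over the exceptional block is at most
$h_i | T_i | / L$. Summing over all blocks and taking the supremum over
$\xi$ gives the result, as $3 ( 4 e + 1 ) < 36$.
\end{proof}

\section{Entrywise powers at all scales}\label{Sscales}

Throughout this section, $r \geq 3$ and $t$ is a positive integer such
that
\begin{equation}\label{Et}
t = 1 \qquad \text{or} \qquad 3 t < r.
\end{equation}
The next theorem contains all of our upper bounds for $r \geq 3$.

\begin{theorem}\label{Tscales}
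There is an absolute constant $C_0 \geq 1$ with the following property.
Let $A \in \C^{N \times N}$ be $r$-PMP, with entries in the closed unit
disc, and let $L \geq 1$ and $\theta \in ( 0, 1/2 ]$. There exist a
diagonal unitary matrix $D$ and a partition $\pi$ with
$\log | \pi | \leq C_0 ( t^2 + L + \log( 1 / \theta ) )$ such that, for
all $k \geq 0$,
\begin{align*}
\| \Pp ( D A D^* )^{\circ k} \|_F^2 & \leq C_0 ( t^{-2} + \theta ) N^2 \\
\text{and} \quad
\| \Pp ( D A D^* )^{\circ k} \|^2 & \leq C_0 ( t^{-2} L^{-1} + \theta ) N^2.
\end{align*}
If $A$ is real, then one may take $D = \Id$.
\end{theorem}

Suppose for now that $A$ has unit diagonal. The Hermitian form
$[ x, y ] := \sum_{p, q} a_{p q} x_p \overline{y_q}$ is positive
semidefinite on the span of any $r$ basis vectors. Taking three at a
time, we see that
\[
\Delta( p, q ) := \sqrt{2 - 2 | a_{p q} |} =
\min_{| \zeta | = 1} \, [ e_p - \zeta e_q, e_p - \zeta e_q ]^{1/2}
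\]
satisfies the triangle inequality. We first treat a set of rows that lies
in one ball for this pseudometric, ignoring the pairs that are much
closer together than the radius.

\begin{proposition}\label{Plocal}
Let $A \in \C^{N \times N}$ be $r$-PMP with unit diagonal. Fix an index
$\tau$, a radius $\rho \in ( 0, \sqrt{2} ]$ and a non-empty set $T$ such
that $a_{p \tau} \geq 0$ and $\Delta( p, \tau ) \leq \rho$ for all
$p \in T$. There are matrices $K_k \in \C^{T \times N}$, with entries in
the closed unit disc, such that
\begin{equation}\label{Eagree}
( K_k )_{p q} = a_{p q}^k \qquad \text{whenever } \Delta( p, q ) \geq \rho / 4,
\end{equation}
and for every $L \geq 1$ there is a partition $\pi$ of $T$ with
$\log | \pi | \leq C ( t^2 + L )$ such that
\[
\| \Pp K_k \|_F^2 \leq \frac{C | T | N}{t^2} \qquad \text{and} \qquad
\| \Pp K_k \|^2 \leq \frac{C | T | N}{t^2 L} \qquad ( k \geq 0 ).
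\]
\end{proposition}

\begin{proof}
\emph{Step 1: rescaling each column.}
For each index $q$, choose $\zeta_q \in S^1$ with
$\zeta_q a_{\tau q} \geq 0$, and put
$\omega_q := \max\{ \rho, \Delta( \tau, q ) \}$. For $p \in T$, define
\[
w_{p q} := \zeta_q a_{p q}, \qquad
x_p := \frac{e_p - e_\tau}{\rho} \qquad \text{and} \qquad
y_q := \frac{\overline{\zeta_q} e_q - e_\tau}{\omega_q}.
\]
Then $[ x_p, x_p ] \leq 1$ and $[ y_q, y_q ] \leq 1$, and expanding the
form gives
\begin{equation}\label{Eexpand}
w_{p q} = 1 - \tfrac{1}{2} \Delta( p, \tau )^2 -
\tfrac{1}{2} \Delta( \tau, q )^2 + \rho \, \omega_q [ x_p, y_q ].
\end{equation}
As $| [ x_p, y_q ] | \leq 1$, it follows that
$| 1 - w_{p q} | \leq 2 \omega_q^2$.

Let $B$ be the matrix of $\operatorname{Re} [ \cdot, \cdot ]$ on the list
of vectors $x_p$, $y_q$ and $\mathrm{i} y_q$. Any $r - 1$ of these lie in
the span of $r$ basis vectors, so $B \in \cM_{r - 1}$. Its columns,
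restricted to the rows $x_p$, include the real and imaginary parts of
$( [ x_p, y_q ] )_{p \in T}$. By (\ref{Et}), Proposition~\ref{Pcolumns}
applies to these rows. Refine the resulting partition of $T$ so that
$\Delta( p, \tau )^2$ varies by at most $\rho^2 / t$ on each block. By
(\ref{Eexpand}), this gives a partition $\pi_1$ with
$\log | \pi_1 | \leq C t^2$ and
\begin{equation}\label{Ecolumn}
\| P_{\pi_1}^\perp ( w_{p q} )_{p \in T} \|^2 \leq
C \omega_q^4 | T | / t^2 \qquad \text{for every } q.
\end{equation}

\emph{Step 2: a change of variable in the disc.}
Put $s_q := 1 - \omega_q^2 / 4 \in ( 0, 1 )$, and consider the disc
automorphism
\[
\varphi_q( z ) := \frac{z - s_q}{1 - s_q z}.
\]
On the closed unit disc, it is Lipschitz with constant
$( 1 + s_q ) / ( 1 - s_q ) \leq 8 / \omega_q^2$.

Suppose that $p \in T$ and $\Delta( p, q ) \geq \rho / 4$. Then
$\omega_q \leq \Delta( p, q ) + \rho \leq 5 \Delta( p, q )$, so
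\[
1 - | w_{p q} |^2 \geq 1 - | w_{p q} | =
\tfrac{1}{2} \Delta( p, q )^2 \geq \omega_q^2 / 50.
\]
Since $1 - s_q^2 \geq \omega_q^2 / 4$ and
$| 1 - s_q w_{p q} | \leq 9 \omega_q^2 / 4$, we obtain
\[
1 - | \varphi_q( w_{p q} ) |^2 =
\frac{( 1 - s_q^2 )( 1 - | w_{p q} |^2 )}{| 1 - s_q w_{p q} |^2}
\geq \frac{2}{2025}.
\]
Thus $| \varphi_q( w_{p q} ) | \leq \kappa := 1 - 1 / 2025$ for these
pairs. For all $p \in T$ and all $q$, let $h_{p q}$ be the point nearest
to $\varphi_q( w_{p q} )$ in the disc $\{ | z | \leq \kappa \}$, and set
\[
( K_k )_{p q} :=
\bigl( \overline{\zeta_q} \, \varphi_q^{-1}( h_{p q} ) \bigr)^k.
\]
These numbers lie in the closed unit disc, and (\ref{Eagree}) holds.

\emph{Step 3: one matrix controls every power.}
The function $( \overline{\zeta_q} \varphi_q^{-1} )^k$ is holomorphic
near the closed unit disc and unimodular on the circle. Hence its Taylor
coefficients $\gamma_{k, q, j}$ satisfy
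$\sum_{j \geq 0} | \gamma_{k, q, j} |^2 = 1$. Let $\Phi$ have rows
indexed by $T$, columns indexed by the pairs $( q, j )$ with $j \geq 0$,
and entries $h_{p q}^j$. Its rows lie in $\ell^2$ and have squared norm
at most $N / ( 1 - \kappa^2 )$. Moreover,
\[
K_k = \Phi V_k, \qquad \text{where} \qquad
V_k e_q := \sum_{j \geq 0} \gamma_{k, q, j} \, e_{( q, j )}.
\]
Each $V_k$ is an isometry, so it suffices to prove the two estimates with
$\Phi$ in place of $K_k$.

The map $z \mapsto ( z^j )_{j \geq 0}$ is Lipschitz from
$\{ | z | \leq \kappa \}$ to $\ell^2$, and the nearest-point map onto
this disc is $1$-Lipschitz. By (\ref{Epairs}) and (\ref{Ecolumn}), the
matrix $Y := P_{\pi_1}^\perp \Phi$ satisfies
\[
\| Y \|_F^2 \leq C \sum_q \omega_q^{-4}
\| P_{\pi_1}^\perp ( w_{p q} )_{p \in T} \|^2 \leq C | T | N / t^2.
\]
The rows of $Y$ have squared norm at most $C N$, so Lemma~\ref{Lhilbert}
applies with $h = C N / t^2$ and $M = t^2$. Let $\pi$ be the common
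refinement of $\pi_1$ and the partition from that lemma. Then
$\Pp \Phi = \Pp Y$, and both estimates follow.
\end{proof}

It remains to assign each row to a ball of the right radius. The centers
below form a density net in the sense of Chan, Dinitz and Gupta
\cite{CDG}.

\begin{proof}[Proof of Theorem~\ref{Tscales}]
The power $k = 0$ contributes nothing. If $N < \theta^{-3}$, we use the
partition into singletons. Otherwise, raising the diagonal entries to $1$
preserves the $r$-PMP property and changes each power by a matrix of
squared Frobenius norm at most $N \leq \theta N^2$. We may therefore
assume that $A$ has unit diagonal.

\emph{Step 1: centers.}
Let $R_p$ be the least radius for which the closed $\Delta$-ball about
$p$ contains at least $\theta N$ indices. Examine the indices in order of
non-decreasing $R_p$, and declare $p$ a center if its ball is disjoint
from those of the earlier centers. There are at most $1 / \theta$
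centers. Set $\tau( p ) := p$ if $p$ is a center, and otherwise let
$\tau( p )$ be an earlier center whose ball meets that of $p$. Then
$\rho_p := \Delta( p, \tau( p ) ) \leq 2 R_p$, so
\begin{equation}\label{Efew}
\# \{ q : \Delta( p, q ) < \rho_p / 2 \} < \theta N
\qquad \text{for every } p.
\end{equation}
Choose a diagonal unitary $D$, with entry $1$ at each center, so that the
$( p, \tau( p ) )$ entry of $D A D^*$ is non-negative for every $p$. This
does not alter $\Delta$, and we now write $A$ for $D A D^*$.

\emph{Step 2: groups.}
List the indices attached to each center in order of non-decreasing
$\rho_p$. Cut each list into consecutive groups of size
$\lfloor \theta^3 N \rfloor$, the last being possibly smaller. There are
at most $3 \theta^{-3}$ groups in all. Let $\rho_T^-$ and $\rho_T^+$ be
the least and greatest values of $\rho_p$ on the group $T$, and call $T$
\emph{narrow} if $0 < \rho_T^+ \leq 2 \rho_T^-$.

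Divide each narrow group by Proposition~\ref{Plocal}, with
$\rho = \rho_T^+$, and keep every other group as one block. The resulting
partition $\pi$ does not depend on $k$, and its size is as claimed.

\emph{Step 3: the error for a given power.}
Fix $k \geq 1$. We define an approximation $K$ to $A^{\circ k}$, one
group $T$ of rows at a time.
\begin{enumerate}
\item[(a)] If $T$ is narrow, use $K_k$ from Proposition~\ref{Plocal}.
Since $\rho_T^+ / 4 \leq \rho_p / 2$, it follows from (\ref{Eagree}) and
(\ref{Efew}) that each row has squared error at most $4 \theta N$.

\item[(b)] If $T$ is not narrow and $\sqrt{k} \rho_T^+ \leq \theta$,
replace each row by the row of $A^{\circ k}$ at the center $\tau$. As
$A^{\circ k}$ is $3$-PMP by the Schur product theorem, the
Cauchy--Schwarz inequality gives
\[
| a_{p q}^k - a_{\tau q}^k |^2 \leq 2 - 2 a_{p \tau}^k
\leq k \rho_p^2 \leq \theta^2.
\]

\item[(c)] If $T$ is not narrow and $\sqrt{k} \rho_T^- \geq 1 / \theta$,
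replace each row by zero. Outside the set in (\ref{Efew}), we have
$| a_{p q} |^{2 k} \leq \exp( -k \rho_p^2 / 4 ) \leq 4 \theta^2$, so each
row has squared error at most $3 \theta N$.

\item[(d)] In every remaining group, replace each row by zero.
\end{enumerate}
Let $T_1$, \ldots, $T_n$ be the groups of type (d) attached to one
center, in order. Then
$\rho_{T_{j + 1}}^- \geq \rho_{T_j}^+ > 2 \rho_{T_j}^-$, so if $n \geq 2$
we have
\[
\theta^{-1} > \sqrt{k} \rho_{T_n}^- \geq
2^{n - 2} \sqrt{k} \rho_{T_1}^+ > 2^{n - 2} \theta.
\]
Thus $n \leq 2 + 2 \log_2( 1 / \theta ) \leq 2 / \theta$, and at most
$\theta^{-1} \cdot 2 \theta^{-1} \cdot \theta^3 N = 2 \theta N$ rows are
of type (d). Altogether,
\[
\| A^{\circ k} - K \|_F^2 \leq 6 \theta N^2.
\]
The rows of $\Pp K$ vanish outside the narrow groups. For either norm,
the squared norm of a matrix is at most the sum of the squared norms of
its groups of rows. Summing the estimates in Proposition~\ref{Plocal}
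therefore gives both inequalities.

Finally, if the original matrix is real, choose $D$ to have entries
$\pm 1$ and refine $\pi$ according to these signs. Then $D$ commutes with
$P_\pi$ and $( D A D )^{\circ k} = D^k A^{\circ k} D^k$, so the estimates
hold for $A$ itself.
\end{proof}

\section{Thresholding without positivity}\label{Sthreshold}

If $f$ is a real function on the entries of a real matrix, let
$\operatorname{Var} f$ denote its total variation along the increasing
list of these entries. The next theorem covers the cases $r = 1$ and
$r = 2$, because $x^k$ has variation at most $2$ on $[-1,1]$. It also
covers hard and soft thresholding, at all levels simultaneously.

\begin{theorem}\label{Tvariation}
For every $A \in \R^{N \times N}$ and $\eps \in ( 0, 1 )$, there is a
partition $\pi$ with $\log | \pi | \leq C \eps^{-2}$ such that
\[
\| \Pp f[ A ] \| \leq \eps N \operatorname{Var} f
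\]
for every real function $f$ on the entries of $A$, where
$f[ A ] := ( f( a_{p q} ) )$.
\end{theorem}

We use Sudakov's inequality \cite[Section~7.4]{Vershynin} in the
following form. If $\gamma$ is a standard Gaussian vector and the finite
set $Y \subset \R^n$ satisfies
$\E \max_{y \in Y} \langle \gamma, y \rangle \leq 2$, then $Y$ can be
divided into at most $\exp( C \eps^{-2} )$ sets of diameter at most
$\eps$.

\begin{proof}
Let $H_x$ have $( p, q )$ entry $1$ if $a_{p q} \geq x$ and $0$
otherwise. Up to a constant matrix, $f[ A ]$ is a linear combination of
such matrices whose coefficients have absolute sum
$\operatorname{Var} f$. After rescaling $\eps$, it is enough to obtain
$\| \Pp H_x \| \leq 4 \eps N$ for all $x$.

\emph{Step 1: reduction to finitely many vectors.}
The entries of $H_x$ are monotone in $x$. Grouping these matrices by
their number of ones, we find a set $X$ of at most $1 + \eps^{-2}$ levels
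such that every $H_x$ is within $\eps N$, in Frobenius norm, of some
$H_{x'}$ with $x' \in X$. For $x \in X$, the right singular vectors of
$H_x$ with singular value greater than $\eps N$ span a space of dimension
at most $\eps^{-2}$. If $\| \Pp H_x v \| \leq \eps N$ for all $v$ in a
$1/2$-net of its unit sphere, then $\| \Pp H_x \| \leq 3 \eps N$.

List the resulting pairs of levels and unit vectors as $( x_i, v_i )$,
where $x_1 \leq \cdots \leq x_n$ and $n \leq \exp( C \eps^{-2} )$, and
put $g_i := N^{-1/2} H_{x_i} v_i$. It remains to find $\pi$ such that
\begin{equation}\label{Egoal}
\| \Pp g_i \|^2 \leq \eps^2 N \qquad ( i = 1, \ldots, n ).
\end{equation}

\emph{Step 2: weighted averages of the inequalities.}
Let $\alpha_1$, \ldots, $\alpha_n \geq 0$ have sum $1$, and put
$y_p := ( \sqrt{\alpha_i} g_i( p ) )_{i = 1}^n$. Then
\[
\langle \gamma, y_p \rangle = N^{-1/2} \sum_q \
\sum_{i \, : \, x_i \leq a_{p q}} \gamma_i \sqrt{\alpha_i} \, v_i( q ).
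\]
The inner sum runs over an initial segment, and only its length depends
on $p$. By Doob's $L^2$ maximal inequality and the Cauchy--Schwarz
inequality,
\[
\E \max_p \langle \gamma, y_p \rangle \leq
2 N^{-1/2} \sum_q \Bigl( \sum_i \alpha_i v_i( q )^2 \Bigr)^{1/2} \leq 2.
\]
Sudakov's inequality now gives a partition with at most
$m := \exp( C \eps^{-2} )$ blocks such that
$\sum_i \alpha_i \| \Pp g_i \|^2 \leq \eps^2 N$.

\emph{Step 3: one partition.}
By the minimax theorem for finite games, followed by Carath\'eodory's
theorem, there are partitions $\pi_0$, \ldots, $\pi_n$, each with at most
$m$ blocks, and a probability vector $( \beta_j )_{j = 0}^n$ such that
\[
\eta_i := \sum_j \beta_j \| P_{\pi_j}^\perp g_i \|^2 \leq \eps^2 N
\qquad ( i = 1, \ldots, n ).
\]
We combine them as in the Shapley--Folkman lemma. Consider the polytope
of non-negative arrays $( \beta_{p j} )$ such that
\[
\sum_j \beta_{p j} = 1 \quad \text{for all } p \qquad \text{and} \qquad
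\sum_{p, j} \beta_{p j} \, ( P_{\pi_j}^\perp g_i )( p )^2 = \eta_i
\quad \text{for all } i.
\]
It contains the array $\beta_{p j} = \beta_j$, so it has a vertex, and a
vertex has at most $N + n$ non-zero coordinates. Thus all but at most $n$
indices $p$ have $\beta_{p j} = 1$ for some $j = j( p )$. Make the
exceptions into singletons, and sort the other indices by $j( p )$ and by
their block in $\pi_{j( p )}$. This gives a partition $\pi$ with at most
$( n + 1 ) m + n$ blocks.

The vector equal to $g_i( p )$ at the exceptions, and to
$( P_{\pi_{j( p )}} g_i )( p )$ elsewhere, is constant on the blocks of
$\pi$. Its squared distance from $g_i$ is at most $\eta_i$, and
(\ref{Egoal}) follows.
\end{proof}

\section{Sharpness and proofs of the main theorems}\label{Ssharp}

The real lower bounds come from two matrices on the discrete cube. They
adapt the standard examples for covariance loss \cite{BSV1} and for weak
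regularity \cite{LS}. Let $d \geq 1$ and $N = 2^d$, and index rows and
columns by $\{ -1, 1 \}^d$. With $W := ( \sgn( x \cdot y ) )_{x, y}$,
define
\[
A_\infty := \Bigl( \frac{x \cdot y}{d} \Bigr)_{x, y}
\qquad \text{and} \qquad
A_r := \Id + \frac{1}{r} ( W - \Id ) \quad ( r < \infty ).
\]
Then $A_r \in \cM_r$ in every case: $A_\infty$ is a Gram matrix, and for
finite $r$ the principal submatrices of $A_r$ of order at most $r$ are
diagonally dominant.

\begin{proposition}\label{Pcube}
Let $\lambda_\infty := 1 / d$, and let
$\lambda_r := 1 / ( r \sqrt{3 d} )$ for $r < \infty$. For every $r$ and
every partition $\pi$,
\[
\min \bigl\{ \| \Pp A_r \|_F^2, \ d \, \| \Pp A_r \|^2 \bigr\} \geq
\lambda_r^2 N^2 ( d - 2 \log | \pi | ).
\]
\end{proposition}

\begin{proof}
The vectors $u_i := ( x_i / \sqrt{N} )_x$, for $i = 1$, \ldots, $d$, are
orthonormal. They are eigenvectors of $A_\infty$ with eigenvalue $N / d$,
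and of $W$ with eigenvalue $N \, \E | Z | / d$, where $Z$ is a sum of $d$
independent uniform signs. Since $\E Z^2 = d$ and $\E Z^4 \leq 3 d^2$,
H\"older's inequality gives $\E | Z | \geq \sqrt{d / 3}$. Hence each
$u_i$ is an eigenvector of $A_r$ with eigenvalue at least $\lambda_r N$,
and the minimum in the statement is at least
\[
\sum_{i = 1}^d \| \Pp A_r u_i \|^2 \geq
\lambda_r^2 N^2 \Bigl( d - \sum_{i = 1}^d \| P_\pi u_i \|^2 \Bigr).
\]
If $\xi_S$ is the barycenter of the block $S$, then Jensen's inequality
gives
\[
e^{\| \xi_S \|^2} \leq \frac{1}{| S |} \sum_{x \in S} e^{\xi_S \cdot x}
\leq \frac{N}{| S |} \prod_{i = 1}^d \cosh \xi_{S, i}
\leq \frac{N}{| S |} \, e^{\| \xi_S \|^2 / 2}.
\]
Therefore
\[
\sum_{i = 1}^d \| P_\pi u_i \|^2 =
\sum_{S \in \pi} \frac{| S |}{N} \| \xi_S \|^2 \leq
2 \sum_{S \in \pi} \frac{| S |}{N} \log \frac{N}{| S |}
\leq 2 \log | \pi |. \qedhere
\]
\end{proof}

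\begin{proof}[Proof of Theorem~\ref{Tmain}]
If $r \leq 2$, the upper bound follows from Theorem~\ref{Tvariation}. If
$r \geq 3$, let $t$ be the largest integer that satisfies (\ref{Et}) and
does not exceed $\eps^{-1/2}$, so that
$t \geq \min\{ r, \eps^{-1/2} \} / 6$. Apply Theorem~\ref{Tscales} with
\[
L = \frac{2 C_0}{t^2 \eps^2} \qquad \text{and} \qquad
\theta = \frac{\eps^2}{2 C_0}.
\]
The partition is $\eps$-isogenic, and each of $t^2$, $L$ and
$\log( 1 / \theta )$ is at most $C ( \eps^{-1} + ( r \eps )^{-2} )$.

For the lower bound, Proposition~\ref{Pcube} shows that if
$\lambda_r \geq 2 \eps$ and $\| \Pp A_r \| \leq \eps N$, then
$\log | \pi | \geq 3 d / 8$. As $A_\infty$ belongs to every class
$\cM_r$, the choice $d = \lfloor 1 / ( 2 \eps ) \rfloor$ gives
$\log m( r, \eps ) \geq c / \eps$. If $12 r^2 \eps^2 \leq 1$, then $A_r$
with $d = \lfloor 1 / ( 12 r^2 \eps^2 ) \rfloor$ gives
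$\log m( r, \eps ) \geq c ( r \eps )^{-2}$. Otherwise
$( r \eps )^{-2} \leq 6 / \eps$, and the first bound suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tfrob}]
For (1), put $t = \lceil \sqrt{8 C_0} / \eps \rceil$, which satisfies
(\ref{Et}) when $r \geq C / \eps$ and $C$ is large enough. Apply
Theorem~\ref{Tscales} with $L = 1$ and $\theta = t^{-2}$, and then use
(\ref{Eonesided}).

For (2), take $A = A_r$ with any $d$, and note that
$\lambda_r^2 \geq 4 \eps^2 / ( 3 d )$. If the inequality in (\ref{Efrob})
holds for $k = 1$, then (\ref{Eonesided}) and Proposition~\ref{Pcube}
give $d - 2 \log | \pi | \leq 3 d / 4$. Hence
$| \pi | \geq e^{d / 8} \geq N^{1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tcomplex}]
Part (1) follows from Theorem~\ref{Tscales}, with the parameters chosen
in the two preceding proofs.

For (2), note that $G$ has infinite index in $S^1$: if the index were
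$n$, then $G$ would contain every $n$th power. Choose
$z \in ( S^1 )^N$ with coordinates in distinct cosets of $G$, and let
$A := z z^*$. For every permitted $D$, the vector $w := D z$ has distinct
unimodular coordinates. The Ces\`aro means of
$( D A D^* )^{\circ k} = w^{\circ k} ( w^{\circ k} )^*$ therefore
converge to $\Id$, and so those of
\[
\| \Pp ( D A D^* )^{\circ k} \|^2 = N \, \| \Pp w^{\circ k} \|^2
\]
converge to $N \operatorname{tr} \Pp = N ( N - | \pi | )$. If $\pi$ is
$\eps$-isogenic, this limit is at most $\eps^2 N^2$.
\end{proof}

\section{Ramifications}\label{Srams}

\subsection{Spectral permanence}

On matrices that are constant on the blocks of $\pi$, the weighted
compression is multiplicative and retains the non-zero spectrum
\cite[Section~5]{BGKP22}. Both properties hold approximately for an
$\eps$-isogenic partition.

\begin{proposition}
Let $\pi$ be $\eps$-isogenic for the $N \times N$ matrix $A \in \cM_r$.
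Let $f$ and $g$ be real power series, each with coefficients of absolute
sum at most $1$.
\begin{enumerate}
\item The ordered eigenvalues of $f[ A ]$ differ by at most $2 \eps N$
from those of $\ccdown( f[ A ] ) \oplus 0_{N - | \pi |}$.

\item $\| \ccdown( f[ A ] \, g[ A ] ) -
\ccdown( f[ A ] ) \, \ccdown( g[ A ] ) \| \leq \eps^2 N^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the triangle inequality, $\| \Pp f[ A ] \| \leq \eps N$, and likewise
for $g$. Since $U_\pi U_\pi^* = P_\pi$, the direct sum in (1) is
unitarily equivalent to $P_\pi f[ A ] P_\pi$. Now use (\ref{Eonesided})
and Weyl's inequality. The difference in (2) equals
$U_\pi^* ( \Pp f[ A ] )^* ( \Pp g[ A ] ) U_\pi$.
\end{proof}

By Schoenberg's theorem \cite{Schoenberg}, the continuous functions on
$[-1,1]$ that preserve positivity entrywise in all dimensions are the
convergent power series with non-negative coefficients. Thus, for a real
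correlation matrix, one partition with $\exp O( 1 / \eps )$ blocks serves
for every such preserver $f$ with $f( 1 ) \leq 1$.

\subsection{Distance from the positive cone}

The extent to which small principal minors approximate positive
semidefiniteness has been studied in optimization; see \cite{BDMS}.
Theorem~\ref{Tmain} does not follow from closeness to the cone. The
matrix with unit diagonal and all other entries $-1 / r$ is $r$-PMP, and
it has the eigenvalue $1 - ( N - 1 ) / r$. To ensure that every matrix in
$\cM_r$ is within $\eps N$ of the cone in operator norm, one therefore
needs $r \geq 1 / \eps$. By contrast, $\log m( r, \eps )$ reaches its
final order of magnitude at $r \asymp \eps^{-1/2}$.

\subsection{Arbitrary entrywise functions}

The exact simultaneous kernel of a $3$-PMP matrix is unchanged if the
powers are replaced by all functions on its entries
\cite[Section~3]{BGKP22}. The approximate theorem has no such extension,
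even to bounded functions. Let $A$ be a real positive definite
correlation matrix whose entries above the diagonal are distinct. For
every $s \in \{ -1, 1 \}^N$, there is a function $f$ with $| f | \leq 1$
such that $f[ A ] = s s^T$. The average of $\| \Pp s s^T \|^2$ over $s$
is $N ( N - | \pi | )$, so accuracy $\eps N$ for all such $f$ requires at
least $( 1 - \eps^2 ) N$ blocks. Some restriction on the functions, such
as the one in Theorem~\ref{Tvariation}, is therefore necessary.

\end{document}
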